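\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\dint}[1]{\llbracket #1\rrbracket}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Eps}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\Rbar}{\overline{\R}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\Ima}{Im}

\title{Controlled Invariance in Fully Actuated Max-plus Linear Systems with Precedence Semimodules:\\ A Short Proof by Least Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
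\maketitle

\begin{abstract}
For a fully actuated max-plus linear system constrained by a precedence semimodule, Zorzenon and Raisch described the maximal controlled invariant subsemimodule and classified, in strongly polynomial time, the behavior of Katz's fixed-point algorithm.
Their proof depends on two separate decision procedures for infinite periodic graphs.
We give a short, self-contained proof that replaces both by one least fixed point, a matrix of size $n\times n$, where $n$ is the number of events.
Its main step is a perturbation argument, which shows that every entry other than $+\infty$ is reached within $n^2-n$ iterations.
The classification and generators of the subsemimodule are then obtained in $O(n^5)$ operations.
When the generating matrix of Zorzenon and Raisch contains $+\infty$, their formula holds on real vectors but needs a correction in general, which we also prove.
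\end{abstract}

\noindent\textit{Keywords:} Max-plus algebra, controlled invariance, least fixed points, P-time event graphs

\section{Introduction}

A basic task of the geometric approach to control is to find all states from which a system can be kept inside a prescribed set.
For linear systems over a field, a decreasing sequence of subspaces solves this task, and it terminates for reasons of dimension (see \citealp{wonham}).
\citet{katz} transferred the construction to max-plus linear systems, where the corresponding sequence of semimodules may decrease forever.

\citet[Theorems~5 and~6]{source} determined what happens when the system is \emph{fully actuated} (each event can be delayed at will) and the specification is a \emph{precedence semimodule} (it bounds differences of event times).
Each term of the sequence, and its limit, is described by a block of a Kleene star, and the limit is the maximal controlled invariant subsemimodule.
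Three behaviors are possible, according to whether the constraints can be met forever (consistency), only over all finite horizons (weak consistency without consistency), or not even over these.
The three cases can be distinguished in strongly polynomial time.

Most of the work behind this result is done in other papers.
Consistency is treated in \citet{infinite}, where a theorem of \citet{gallai} is extended to infinitely many constraints and paths of unbounded weight in a periodic graph are detected in time $O(n^5)$.
An earlier proof in \citet{consistency} uses path decompositions, well partial orders and Diophantine equations.
Weak consistency is treated in \citet{weak} by another algorithm, due to \citet{hofting}, in time $O(n^9)$; a footnote in \citet{infinite} mentions that $O(n^7)$ is achievable.
We also recall the weakly polynomial consistency test of \citet{munier}, and the polynomial-time computation by \citet{bozga} of the non-terminating initial states of integer loops with difference constraints.

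This paper proves the result from the elementary properties of the Kleene star.
Like Zorzenon and Raisch, we use the matrices $\Pi_0\leq\Pi_1\leq\cdots$ of \citet{declerck}.
Instead of only testing whether they become stationary, we compute their limit $\Pi_\infty$ exactly, infinite entries included.
Consistency then means that $\Pi_\infty$ does not contain $+\infty$, and weak consistency means that its diagonal does not.
Two short lemmas suffice.
The first continues a trajectory by one step and takes the place of the infinite version of Gallai's theorem.
The second yields $\Pi_\infty$ and takes the place of both graph algorithms.

The principle behind the second lemma is known in program analysis.
The Bellman--Ford algorithm extends to polynomial equations in maximum and addition, where a variable that keeps growing after as many rounds as there are variables can be set to $+\infty$ (\citealp{gawlitza}; see also \citealp{kuehnrich}, and \citealp{esparza} for an approach by derivation trees).
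We borrow this idea, apply it to the entries of $\Pi_k$, and prove the version we need by lowering all unfinished entries by a small $\varepsilon$.

Section~\ref{se:2} lists the facts about Kleene stars that we use.
Section~\ref{se:3} contains the two lemmas and the algorithm.
Section~\ref{se:4} derives the main result, with the bound $n^2-1$ of \citet{source} on the number of iterations lowered to $n^2-n$.
It also makes the correction required when the generating matrix contains $+\infty$.
Examples are given in Section~\ref{se:5} and final comments in Section~\ref{se:6}.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$, $\No=\N\cup\{0\}$, $\dint{a,b}=\{a,a+1,\dots,b\}$, $\Rmax=\R\cup\{-\infty\}$ and $\Rbar=\Rmax\cup\{+\infty\}$.
A vector or matrix over $\Rbar$ is \emph{proper} if its entries are in $\Rmax$, and \emph{real} if they are in $\R$.
In indices, $\infty+1=\infty+2=\infty$.

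\section{Preliminaries}\label{se:2}

\subsection{Max-plus algebra}

On $\Rbar$, let $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$, with $-\infty$ absorbing also against $+\infty$.
The product distributes over arbitrary suprema, and its symbol is usually omitted.
Sums and products of finite or countable matrices are formed with these operations, and matrices are compared entrywise.
We denote by $\Eps$ the matrix with all entries $-\infty$, by $E$ the max-plus identity matrix, by $e_j$ the $j$-th column of $E$, and by $\zero$ the vector with all entries $0$.
A semimodule is a subset of $\Rmax^m$ closed under $\oplus$ and under multiplication by scalars in $\Rmax$.
The image of a matrix $S$ with $p$ columns is $\Ima S=\{Su\mid u\in\Rmax^p\}$.
The Kleene star of a square matrix is $A^*=E\oplus A\oplus A^2\oplus\cdots$; it satisfies $A^*A^*=(A^*)^*=A^*$.

\subsection{Precedence constraints and graphs}

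The graph $\graph(A)$ has an arc of weight $A_{ij}$ from $j$ to $i$ whenever $A_{ij}\neq-\infty$.
Paths and circuits may repeat nodes.
The following textbook facts hold for square matrices and vectors over $\Rbar$ (see \citealp{baccelli}).
\begin{enumerate}
\item[(K1)] The conditions $x\geq Ax$, $x\geq A^*x$ and $x=A^*x$ are equivalent. The least $x\geq v$ that satisfies them is $A^*v$.
\item[(K2)] $(A^*)_{ij}$ is the supremum of the weights of the paths from $j$ to $i$. In particular, $(A^*)_{ii}$ is $+\infty$ if $i$ lies on a circuit of positive weight, and $0$ otherwise.
\item[(K3)] Let $A$ have finite size. Then $x\geq Ax$ has a real solution if and only if $A^*$ is proper, in which case $A^*\zero$ is one. If $A$ is proper, then $A^*$ is proper if and only if its diagonal entries are $0$.
\end{enumerate}
The star of an $n\times n$ matrix over $\Rbar$, proper or not, is computed in $O(n^3)$ operations by the Floyd--Warshall--Kleene algorithm (see \citealp{lehmann}): for $p=1,\dots,n$, replace simultaneously all $A_{ij}$ by $A_{ij}\oplus A_{ip}(A_{pp})^*A_{pj}$, and finally add $E$.

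\section{Problem statement and solution}\label{se:3}

\subsection{The problem}

Let $A,L,C,\tilde R\in\Rmax^{n\times n}$.
The fully actuated system $x(t+1)=Ax(t)\oplus u(t)$ is required to satisfy $x(t)\geq Cx(t)\oplus Lx(t+1)$ and $x(t+1)\geq\tilde Rx(t)$ for all $t\in\N$.
The input can produce exactly the successors $x(t+1)\geq Ax(t)$.
With $R=A\oplus\tilde R$, the acceptable trajectories are therefore those for which
\begin{equation}\label{eq:system}
x(t)\geq Cx(t),\qquad x(t)\geq Lx(t+1),\qquad x(t+1)\geq Rx(t).
\end{equation}
For $K\in\N\cup\{\infty\}$, a \emph{solution of length $K$} is a sequence of $K$ blocks $x(1),x(2),\ldots\in\Rbar^n$ satisfying all inequalities \eqref{eq:system} that involve only these blocks.
After stacking the blocks, this reads $x\geq M_{\dint{K}}x$, where
\[
M_{\dint{K}}=\begin{bmatrix}
C&L&\Eps&\cdots\\ R&C&L&\cdots\\ \Eps&R&C&\cdots\\ \vdots&\vdots&\vdots&\ddots
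\end{bmatrix}
\]
has $K$ block rows and columns.
System \eqref{eq:system} is \emph{consistent} if it has a real solution of infinite length, and \emph{weakly consistent} if it has real solutions of all finite lengths.
Our first goal is to decide these two properties.

\subsection{Fixed-point formulation}

For $X\in\Rbar^{n\times n}$, let $F(X)=(C\oplus LXR)^*$, and set
\[
\Pi_0=F(\Eps)=C^*,\qquad \Pi_{k+1}=F(\Pi_k),\qquad \Pi_\infty=\bigoplus_{k\in\No}\Pi_k .
\]
Expanding the star shows that each entry of $F(X)$ is the supremum of a family of \emph{monomials}
\begin{equation}\label{eq:monomial}
m(X)=c\otimes X_{p_1q_1}\otimes\cdots\otimes X_{p_rq_r},\qquad c\in\R,\ r\in\No,
\end{equation}
in which factors may repeat.
Thus $F$ is order preserving and commutes with suprema of nondecreasing sequences.
It follows that $\Pi_0\leq\Pi_1\leq\cdots$ and $F(\Pi_\infty)=\Pi_\infty$.
In particular, $\Pi_k^*=\Pi_k$ also for $k=\infty$.
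If $F(Y)\leq Y$, then $\Pi_k\leq Y$ for all $k$ by induction, so
\begin{equation}\label{eq:least}
F(Y)\leq Y\quad\Longrightarrow\quad\Pi_\infty\leq Y .
\end{equation}

\begin{lem}\label{le:extension}
Let $\T$ be $\R$ or $\Rbar$, and let $k\in\No\cup\{\infty\}$.
A vector $v\in\T^n$ is the first block of a solution of length $k+1$ with entries in $\T$ if and only if $v\geq\Pi_kv$.
\end{lem}
\begin{proof}
We claim that, for every $k\in\No\cup\{\infty\}$, the inequality $v\geq\Pi_{k+1}v$ holds if and only if some $y\in\T^n$ satisfies
\begin{equation}\label{eq:step}
y\geq\Pi_ky,\qquad y\geq Rv,\qquad v\geq Cv\oplus Ly .
\end{equation}
If \eqref{eq:step} holds, then $y\geq\Pi_kRv$, hence $v\geq(C\oplus L\Pi_kR)v$, and (K1) applies.
Conversely, let $v\geq\Pi_{k+1}v$ and take $y=\Pi_k(Rv\oplus\tau\zero)$ for a scalar $\tau$.
The first two inequalities in \eqref{eq:step} hold, and $Cv\oplus Ly\leq v\oplus\tau L\Pi_k\zero$.
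For $\T=\Rbar$, choose $\tau=-\infty$.
For $\T=\R$, the matrix $\Pi_k$ is proper because $\Pi_kv\leq v$, so a sufficiently negative real $\tau$ makes $y$ real and $\tau L\Pi_k\zero\leq v$.

The lemma is (K1) for $k=0$, and follows from the claim by induction for finite $k$.
For $k=\infty$, the condition is necessary by taking the supremum over finite $k$, and sufficient by applying the claim repeatedly with $k=\infty$.
\end{proof}

\begin{rem}\label{re:least}
Let $v\geq\Pi_\infty v$.
The proof shows that the recursion $x(t+1)=\Pi_\infty Rx(t)$ continues $v$ to an infinite solution.
This continuation is the least one, since every infinite solution has $x(t+1)\geq\Pi_\infty x(t+1)\geq\Pi_\infty Rx(t)$.
\end{rem}

\subsection{The solution}

From now on, $N=n^2-n$.
The following lemma is the core of the proof.

\begin{lem}\label{le:key}
Every entry of $\Pi_\infty$ other than $+\infty$ equals the corresponding entry of $\Pi_N$.
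\end{lem}
\begin{proof}
Consider the sets of unfinished positions
\[
D_k=\{(i,j)\mid(\Pi_k)_{ij}<(\Pi_\infty)_{ij}<+\infty\}.
\]
We have $D_0\supseteq D_1\supseteq\cdots$, and $|D_0|\leq N$ because (K2) excludes diagonal positions.
To obtain $D_N=\emptyset$, it is thus enough to show that $D_k=D_{k+1}$ forces $D_k=\emptyset$.

Let $D=D_k=D_{k+1}$.
The entries of $\Pi_\infty$ on $D$ are real.
Form $Y$ from $\Pi_\infty$ by subtracting $\varepsilon$ from each of them, with $\varepsilon>0$ so small that $\Pi_{k+1}\leq Y$.
We show that $F(Y)\leq Y$; then \eqref{eq:least} gives $\Pi_\infty\leq Y$, that is, $D=\emptyset$.

For $(i,j)\notin D$, we have $F(Y)_{ij}\leq F(\Pi_\infty)_{ij}=Y_{ij}$.
Let $(i,j)\in D$, and let $m$ be a monomial \eqref{eq:monomial} of $F(\cdot)_{ij}$ with $m(Y)\neq-\infty$.
Since $m(Y)\leq m(\Pi_\infty)\leq(\Pi_\infty)_{ij}<+\infty$, all entries of $\Pi_\infty$ used by $m$ are real.
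If $m$ uses a position in $D$, then
\[
m(Y)\leq m(\Pi_\infty)-\varepsilon\leq Y_{ij}.
\]
Otherwise, since $D=D_k$, the matrices $Y$, $\Pi_\infty$ and $\Pi_k$ agree on all positions used by $m$, and
\[
m(Y)=m(\Pi_k)\leq(\Pi_{k+1})_{ij}\leq Y_{ij}.\qedhere
\]
\end{proof}

\begin{thm}\label{th:consistency}
System \eqref{eq:system} is consistent if and only if $\Pi_\infty$ is proper, and weakly consistent if and only if the diagonal entries of $\Pi_\infty$ are $0$.
The following procedure returns $\Pi_\infty$ in strongly polynomial time $O(n^5)$:
\begin{enumerate}
\item set $Y=\Pi_N$;
\item as long as there are positions with $F(Y)_{ij}>Y_{ij}$, set $Y_{ij}=+\infty$ at all of them;
\item return $Y$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{le:extension} and (K3), a real solution of length $k+1$ exists if and only if $\Pi_k$ is proper.
For $k=\infty$, this is the first assertion.
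If $\Pi_k$ is proper for all finite $k$, then the diagonal entries of these matrices are $0$, and so are those of $\Pi_\infty$.
Conversely, if the diagonal entries of $\Pi_\infty$ are $0$, the same holds for each $\Pi_k$.
Inductively, $\Pi_k$ is the star of a proper matrix, and hence proper by (K3).

The procedure maintains $\Pi_N\leq Y\leq\Pi_\infty$.
Indeed, $F(Y)_{ij}>Y_{ij}$ implies $(\Pi_\infty)_{ij}\geq F(Y)_{ij}>(\Pi_N)_{ij}$, so $(\Pi_\infty)_{ij}=+\infty$ by Lemma~\ref{le:key}.
Each pass creates a new entry $+\infty$, so there are at most $n^2$ passes.
At the end $F(Y)\leq Y$, and $Y=\Pi_\infty$ by \eqref{eq:least}.

In total, $F$ is evaluated $O(n^2)$ times at cost $O(n^3)$.
Each real entry stored while computing $F(X)$ is the weight of an elementary path or circuit, hence a sum of at most $3n$ entries of $X,L,C,R$.
For rational data written over a common denominator, an evaluation thus adds only $O(\log n)$ bits to the numerators, and all numbers keep polynomial size.
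\end{proof}

\section{Geometric approach interpretation}\label{se:4}

\subsection{Controlled invariant semimodules}

Following \citet{source}, take $\bar x(t)=(x(t-1),x(t))\in\Rmax^{2n}$ as the state.
Then \eqref{eq:system} asks that the system
\begin{equation}\label{eq:lifted}
\bar x(t+1)=\bar A\bar x(t)\oplus\bar Bu(t),\qquad
\bar A=\begin{bmatrix}\Eps&E\\\Eps&\Eps\end{bmatrix},\quad
\bar B=\begin{bmatrix}\Eps\\E\end{bmatrix},
\end{equation}
remain in the precedence semimodule
\begin{equation}\label{eq:K}
\K=\{z\in\Rmax^{2n}\mid z\geq Hz\},\qquad H=\begin{bmatrix}C&L\\R&C\end{bmatrix}.
\end{equation}
The algorithm of \citet{katz} starts from $\phi^0(\K)=\K$ and iterates the map
\[
\phi(\X)=\{z\in\X\mid(\exists u\in\Rmax^n)\ \bar Az\oplus\bar Bu\in\X\}.
\]
Its limit is $\phi^\infty(\K)=\bigcap_{k\in\No}\phi^k(\K)$.
A semimodule $\X$ is \emph{controlled invariant} if $\phi(\X)=\X$, and $\K^*$ denotes the largest controlled invariant subsemimodule of $\K$.

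Call $(x(1),x(2))$ the \emph{head} of a solution $x$.
For $k\in\No\cup\{\infty\}$, let $\X_k$ be the semimodule of heads of proper solutions of length $k+2$.
As \eqref{eq:lifted} sends $(x(1),x(2))$ to $(x(2),u)$, we have $\X_0=\K$ and $\phi(\X_k)=\X_{k+1}$.
In particular, $\X_\infty$ is controlled invariant.
It contains every controlled invariant subsemimodule of $\K$, because a state in such a set can be continued indefinitely.
Hence
\begin{equation}\label{eq:heads}
\phi^k(\K)=\X_k\quad(k\in\No),\qquad \K^*=\X_\infty .
\end{equation}

\subsection{Main result}

For $k\in\No\cup\{\infty\}$, let $S_{k+2}$ be the top-left $2n\times2n$ block of $M_{\dint{k+2}}^*$.
Theorem~5 of \citet{source} states that $\phi^k(\K)=\Ima S_{k+2}$.
This cannot hold literally when $S_{k+2}$ contains $+\infty$, since $\phi^k(\K)\subseteq\Rmax^{2n}$, and intersecting the image with $\Rmax^{2n}$ does not repair it (Example~\ref{ex:correction}).
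We prove the identity in all other cases, as part of a formula that is always valid.
Call $j\in\dint{1,2n}$ \emph{$k$-admissible} if the whole column $M_{\dint{k+2}}^*e_j$ is proper.
Let $\hat S_{k+2}$ be obtained from $S_{k+2}$ by filling with $-\infty$ the columns whose index is not $k$-admissible.

\begin{thm}\label{th:image}
For system \eqref{eq:lifted} and semimodule \eqref{eq:K}, we have $\phi^\infty(\K)=\K^*$.
Furthermore, for every $k\in\No\cup\{\infty\}$,
\[
\phi^k(\K)=\Ima\hat S_{k+2},\qquad \phi^k(\K)\cap\R^{2n}=\Ima S_{k+2}\cap\R^{2n},
\]
and $\hat S_{k+2}=S_{k+2}$ whenever $S_{k+2}$ is proper.
\end{thm}
\begin{proof}
\emph{Step 1: the formulas hold for $\X_k$.}
By Lemma~\ref{le:extension}, applied to the second block, $z\in\T^{2n}$ is the head of a solution of length $k+2$ over $\T$ if and only if
\[
z\geq H_kz,\qquad\text{where }H_k=\begin{bmatrix}C&L\\R&\Pi_k\end{bmatrix}.
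\]
With $\T=\Rbar$, (K1) shows that the least head $z\geq e_j$ is both $S_{k+2}e_j$ and $H_k^*e_j$.
Therefore
\begin{equation}\label{eq:S}
S_{k+2}=H_k^* .
\end{equation}
Since the condition on $z$ is the same for $\T=\R$ and $\T=\Rbar$, we also get
\begin{equation}\label{eq:real}
\X_k\cap\R^{2n}=\{\text{heads of real solutions of length }k+2\}=\Ima S_{k+2}\cap\R^{2n}.
\end{equation}
If $j$ is $k$-admissible, then $M_{\dint{k+2}}^*e_j$ is a proper solution, so $\Ima\hat S_{k+2}\subseteq\X_k$.
Conversely, let $z$ be the head of a proper solution $x$ of length $k+2$.
From $z_j\otimes M_{\dint{k+2}}^*e_j\leq x$, every $j$ with $z_j\neq-\infty$ is $k$-admissible, and so $z=S_{k+2}z=\hat S_{k+2}z$.
Thus $\X_k=\Ima\hat S_{k+2}$.
If $S_{k+2}$ is proper, then $\X_k$ contains the real vector $S_{k+2}\zero$ by \eqref{eq:real}, so all indices are $k$-admissible.

\emph{Step 2: $\phi^\infty(\K)=\X_\infty$.}
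In view of \eqref{eq:heads}, this will complete the proof.
The inclusion $\supseteq$ is clear.
Let $z\in\X_k$ for all finite $k$.
Taking the supremum in $z\geq H_kz$ gives $z\geq H_\infty z$, that is, $z=S_\infty z$.
If $z$ is real or $S_\infty$ is proper, Step~1 already yields $z\in\X_\infty$.

In general, fix $j$ with $z_j\neq-\infty$.
It is $k$-admissible for all finite $k$, and it suffices to show that it is $\infty$-admissible.
Label the nodes of $\graph(M_{\dint{\infty}})$ by pairs $(i,t)$, with row $i\in\dint{1,n}$ and level $t\in\N$; an arc changes the level by at most one.
Let $x=M_{\dint{\infty}}^*e_j$, and suppose that the set $U$ of nodes where $x$ equals $+\infty$ is nonempty.
No arc leaves $U$.
As $z=S_\infty z$, the head of $x$ is proper, so $U$ contains neither $j$ nor a node of level $1$.

Pick a node $(i,t_i)\in U$ in each row that meets $U$, and let $d=\max_it_i$.
No path starting in $U$ descends by $d$ levels.
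Otherwise, with $i$ its initial row, we could stop it when it has first descended by $t_i-1$ levels and translate it to start at $(i,t_i)$; it would then lead from $U$ to level $1$.
Now take $w\in U$, of level $t$, and put $K=t+d$.
Every path from $j$ to $w$ stays in levels at most $K$ from its last node outside $U$ onwards.
Hence
\[
+\infty=x_w\leq\bigoplus_{a\notin U\text{ of level}\,\leq K}(M_{\dint{K}}^*)_{wa}\otimes x_a .
\]
The sum has finitely many terms, so some $a$ has $x_a\in\R$ and $(M_{\dint{K}}^*)_{wa}=+\infty$.
Choose a finite $K'\geq K$ such that $\graph(M_{\dint{K'}})$ contains a path from $j$ to $a$.
Then $(M_{\dint{K'}}^*)_{wj}=+\infty$, although $j$ is $(K'-2)$-admissible, a contradiction.
\end{proof}

The next statement contains Theorem~6 of \citet{source} and the complexity claims of that paper.

\begin{thm}\label{th:main}
For system \eqref{eq:lifted} and semimodule \eqref{eq:K}, the following hold.
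\begin{enumerate}
\item System \eqref{eq:system} is consistent if and only if $\phi^{n^2-n}(\K)=\K^*$ and $\K^*\cap\R^{2n}\neq\emptyset$.
\item It is weakly consistent but not consistent if and only if the sets $\phi^k(\K)\cap\R^{2n}$, $k\in\No$, never become stationary and $\K^*\cap\R^{2n}=\emptyset$.
\item It is not weakly consistent if and only if $\phi^k(\K)\cap\R^{2n}=\emptyset$ for all large $k\in\No$.
\end{enumerate}
In strongly polynomial time $O(n^5)$, one can decide which case occurs and compute the matrix $\hat S_\infty$, whose image is $\K^*$.
\end{thm}
\begin{proof}
The three conditions on \eqref{eq:system} are exhaustive and the three conclusions exclude each other, so the forward implications suffice.
\begin{enumerate}
\item By \eqref{eq:real}, $\K^*$ contains a real vector, and so $S_\infty$ is proper.
Theorem~\ref{th:consistency} and Lemma~\ref{le:key} give $\Pi_N=\Pi_\infty$, hence $S_{N+2}=S_\infty$ by \eqref{eq:S}.
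Theorem~\ref{th:image} now yields $\phi^N(\K)=\Ima S_\infty=\K^*$.
\item By \eqref{eq:real}, the nested sets $\phi^k(\K)\cap\R^{2n}$ are nonempty, while their intersection $\K^*\cap\R^{2n}$ is empty.
So they cannot become stationary.
\item Real solutions of large length do not exist, and \eqref{eq:real} applies.
\end{enumerate}
Theorem~\ref{th:consistency} provides $\Pi_\infty$ and identifies the case, and \eqref{eq:S} provides $S_\infty$.
It remains to find the $\infty$-admissible indices.
By Remark~\ref{re:least}, the column $x=M_{\dint{\infty}}^*e_j$ has head $S_\infty e_j$ and further blocks $x(t+2)=(\Pi_\infty R)^tx(2)$.
If the head is proper, then $+\infty$ appears in $x$ exactly when some path of $\graph(\Pi_\infty R)$ starts at a node $i$ with $x_i(2)\neq-\infty$ and uses an arc of weight $+\infty$.
A shortest such path has at most $n$ arcs.
So it is enough to compute the first $n+2$ blocks of each of the $2n$ columns, which takes $O(n^4)$ operations.
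\end{proof}

\begin{rem}
In case 3, Theorem~\ref{th:main}, like the original result, concerns only real vectors.
One can also decide whether $\phi^k(\K)$ itself becomes stationary.
This happens if and only if each index that is not $\infty$-admissible fails to be $k$-admissible for some finite $k$.
The condition is necessary because $j$ is $k$-admissible exactly when $z_j\neq-\infty$ for some $z\in\X_k$.
It is sufficient because no path of $\graph(H_\infty)$ from an $\infty$-admissible $j$ uses an arc of weight $+\infty$, so that $S_{k+2}e_j=S_\infty e_j$ for $k\geq N$ by Lemma~\ref{le:key}.

Now, $j$ fails for a finite $k$ exactly when a positive-weight circuit of $\graph(M_{\dint{\infty}})$ is reachable from $j$.
By Lemma~\ref{le:extension} and (K1), $\Pi_\infty$ is the top-left $n\times n$ block of $M_{\dint{\infty}}^*$.
Looking at a lowest node of the circuit, we see that $j$ fails for a finite $k$ if and only if $M_{\dint{\infty}}^*e_j$ differs from $-\infty$ at a node $(i,t)$ with $(\Pi_\infty)_{ii}=+\infty$.
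As above, the first $n+2$ blocks decide this.
\end{rem}

\section{Examples}\label{se:5}

\begin{exmp}
Let $c\in\Rmax$ with $c\leq-3$, and
\[
R=\begin{bmatrix}2&-\infty\\-\infty&-\infty\end{bmatrix},\quad
L=\begin{bmatrix}-\infty&-\infty\\-\infty&-1\end{bmatrix},\quad
C=\begin{bmatrix}-\infty&c\\0&-\infty\end{bmatrix}.
\]
The choice $c=-\infty$ gives the running example of \citet{source}.
As long as $k+c\leq0$, we have $\Pi_k=\left[\begin{smallmatrix}0&c\\k&0\end{smallmatrix}\right]$.
The procedure of Theorem~\ref{th:consistency} starts from $\Pi_2$, and its first pass sets $Y_{21}=+\infty$.

If $c$ is real, the second pass sets all remaining entries to $+\infty$.
Case 3 is thus recognized after two passes, although $\Pi_k$ is proper for all $k\leq|c|$.

If $c=-\infty$, the procedure stops after the first pass, with diagonal entries $0$, so case 2 occurs.
From \eqref{eq:S},
\[
S_\infty=\begin{bmatrix}
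0&-\infty&-\infty&-\infty\\
+\infty&0&+\infty&-1\\
2&-\infty&0&-\infty\\
+\infty&-\infty&+\infty&0
\end{bmatrix}.
\]
The $\infty$-admissible indices are $2$ and $4$, and $\K^*=\{z\in\Rmax^4\mid z_1=z_3=-\infty,\ z_2\geq z_4-1\}$.
\end{exmp}

\begin{exmp}\label{ex:correction}
Admissibility is not the same as properness of a column of $S_{k+2}$.
Let $n=3$, $R_{21}=R_{32}=0$ and $C_{33}=1$, and let all other entries of $L,C,R$ be $-\infty$.
The first column of $S_3$ is the proper vector $(x(1),x(2))=(e_1,e_2)$.
Any continuation has $x_3(3)\geq0$ and $x_3(3)\geq1+x_3(3)$, which is impossible in $\Rmax$.
This column therefore belongs to $\Ima S_3\cap\Rmax^6$ but not to $\phi(\K)$.
\end{exmp}

\section{Conclusions}\label{se:6}

For fully actuated max-plus linear systems with precedence semimodules, the maximal controlled invariant subsemimodule and the behavior of Katz's algorithm can be obtained from the least fixed point of $X\mapsto(C\oplus LXR)^*$.
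One perturbation argument makes this fixed point computable in $O(n^5)$ operations, whether or not the constraints are consistent.

That argument relies only on the entries of the map being suprema of monomials.
Full actuation and the form of the constraints enter through Lemma~\ref{le:extension}, which describes every horizon by a matrix of fixed size.
It would be interesting to know which partially actuated systems admit such a description.

\end{document}
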